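# Learning Traffic Equilibria from Noisy Feedback at Square-Root Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A routing platform that does not know how traffic affects delays must experiment, and each experiment sends some users along routes they would rather leave. We study the total subsidy needed to keep users on their routes, which is the cumulative Wardrop gap of the flows actually played. For unknown monotone Lipschitz costs observed with noise, existing methods lead to bounds of order $T^{3/4}$ or $T^{2/3}$ over $T$ rounds.

We show that the optimal exponent is $1/2$. With $d$ links and at most $m$ links per route, our algorithm has regret $\widetilde O(md\sqrt T)$. It needs no parametric model, potential function or strong monotonicity, and the Lipschitz constant enters only through logarithms. Our regret is the routing counterpart of the stabilizing-subsidy objective, introduced for matching markets by Jagadeesan et al. We also prove a lower bound of $\Omega(d^{1/4}\sqrt T)$ on parallel links, so polynomial dependence on $d$ is unavoidable. The same method gives an expected last-iterate rate of $\widetilde O(d/\sqrt t)$ for coordinated learning in monotone games with noisy gradients.

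## 1 Introduction

Navigation services and network controllers recommend routes while they are still learning how the network behaves. The delay on a link depends on the traffic, and the only way to measure it under a given traffic pattern is to create that pattern. Users, however, follow a recommendation only if no other route is much faster. *How much must a platform ask its users to give up while it learns an equilibrium?*

We work in the nonatomic congestion model of Wardrop [War52], with the general monotone costs of Smith and Dafermos [Smi79, Daf80]. The platform repeatedly chooses a flow and observes noisy link costs at that flow. Its regret is the total excess of users' costs over their best alternatives in the same round.

Even with two links of constant cost, regret of order $\sqrt T$ is unavoidable. As far as we know, it was open whether this rate is attainable without strong monotonicity or a finite-dimensional model of the costs.

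We make three contributions:

1. We show that exploration can be confined to flows that a small subsidy would stabilize.
2. We use this to obtain $\widetilde O(\sqrt T)$ regret in every monotone congestion game with Lipschitz costs.
3. We prove that this rate must carry a polynomial factor in the number of links.

**Choosing the objective.** Our starting point is the work of Jagadeesan, Wei, Wang, Jordan and Steinhardt on matching markets [JWW+21]. They score an outcome by the least subsidy that makes it stable, and show that this is dual to the most profitable deviation. They bound it by computing an exact equilibrium for estimated utilities and paying only for the estimation error at that outcome. They also observe that search frictions relax stability. We use the same kind of objective, and parts of our analysis resemble the other ideas.

**Designing the algorithm.** The exploration rule of [JWW+21] is optimism, whose analysis counts unknown parameters. Here the unknowns are functions. Even for separable costs, the usual calculation for optimism on a grid of loads gives $T^{2/3}$.

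We instead let the subsidy decide where to explore. Suppose a search procedure wants to measure the costs at a flow $u$, which may be far from equilibrium. We imagine that users face a small friction for moving away from $u$, and play an approximate equilibrium of that game.

**Lemma 1.1 (Informal, see Lemma 5.3).** *An approximate equilibrium under a friction of strength $O(V)$ around $u$ can be stabilized by a subsidy of size $O(V)$. Its costs give a hyperplane separating $u$ from the true equilibria, just as the costs at $u$ would.*

Finding this substitute is another equilibrium problem, but a coarser one, which is cheaper to solve. We therefore recurse. Each level makes $\widetilde O(d)$ calls to the next, and we space the tolerances so that the total cost halves from level to level.

**The cost of learning an equilibrium.** Table 1 summarizes the resulting bounds.

| Approach | Costs | Regret |
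|---|---|---|
| Minimizing the potential [BEL10, VAM22] | separable | $T^{3/4}$ |
| Exploring for $\widetilde O(\varepsilon^{-2})$ rounds, then committing (cf. [CL24]) | monotone | $T^{2/3}$ |
| Theorem 5.1 | monotone | $\widetilde O(md\sqrt T)$ |
| Theorem 5.2 (lower bound, $m=1$) | monotone | $\Omega(d^{1/4}\sqrt T)$ |

*Table 1. The first two rows translate earlier guarantees to our objective and show only the dependence on $T$.*

**Theorem 1.2 (Upper bound, informal).** *There is an algorithm with regret $\widetilde O(md\sqrt T)$ in every congestion game with monotone Lipschitz costs.*

**Theorem 1.3 (Lower bound, informal).** *On $d$ parallel links, every algorithm has worst-case regret $\Omega(d^{1/4}\sqrt T)$ once $T\ge 3d^{3/2}$. In particular, no bound that is polylogarithmic in both $d$ and the Lipschitz constant can improve on the exponent $2/3$.*

These results settle the exponent of $T$. They leave the exponent of $d$ between $1/4$ and $1$.

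**Extensions.** The guarantee can be made to hold in expectation at every round, and the subsidies can be announced in advance. It suffices to observe the links in use. The method also applies to monotone games (Section 6).

### 1.1 Related work

Blum, Even-Dar and Ligett [BEL10] show that no-regret users are near equilibrium on most days, and Krichene, Drighès and Bayen [KDB14] study the convergence of such dynamics further. Vu, Antonakopoulos and Mertikopoulos [VAM22] consider a platform with noisy cost observations, as we do. They obtain the rate $T^{-1/2}$ for the Beckmann potential, which certifies only $T^{-1/4}$ for the users' excess cost. Cui, Xiong, Fazel and Du [CXFD22] obtain $\sqrt T$ Nash regret by optimism in *atomic* congestion games, where each link has finitely many unknown costs.

In stochastic optimization, recursive regularization finds a point with gradient norm $\varepsilon$ from $\widetilde O(\varepsilon^{-2})$ samples [All18, FSS+19, CL24]. These guarantees concern the output, and the queried points may have large gradients. Our sequence of shrinking regions adapts that technique. For monotone games with noisy gradients, Abe et al. obtain last-iterate rates $\widetilde O(T^{-1/10})$ and $\widetilde O(T^{-1/7})$ [AASI24, ASAI25]. Their dynamics are uncoupled and their rates are dimension-free, whereas our algorithm is centralized.

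Low-regret localization appears in bandit convex optimization [AFH+11], and nested noisy bisection appears in resource allocation [FMP20]. Both measure regret in function values.

We use the center-of-gravity method with accuracy certificates in the sense of [NOR10]. When a potential exists, our friction corresponds to its classical Lipschitz (Pasch–Hausdorff) envelope. The lower bound combines a smoothed maximum of hidden pieces [NY83, GN15] with noise that reveals information only rarely [ACD+23]. The ingredient we believe to be new is the recursion over tolerances, which keeps the queries themselves close to equilibrium.

## 2 Preliminaries

A nonatomic congestion game has $d$ links and finitely many populations of users, with total mass one. Each population has a known set of routes. A route is a set of at most $m\le d$ links.

Assigning users to routes produces a vector $x$ of link loads, which we call a *flow*. The feasible flows form a known polytope $X\subseteq[0,1]^d$.

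We write $\|\cdot\|$ for the $\ell_1$ norm and $\|\cdot\|_*$ for its dual, the $\ell_\infty$ norm. The diameter of $X$ is at most $D:=2m$.

Link costs are given by an unknown map $c:X\to[0,1]^d$, and the cost of a route is the sum over its links. For a known $L\ge1$ and all $x,y\in X$, we assume
$$\langle c(x)-c(y),x-y\rangle\ge0,\qquad \|c(x)-c(y)\|_*\le L\|x-y\|.$$
This includes *separable* costs, where $c_e(x)$ is a nondecreasing Lipschitz function of $x_e$. It also allows links to interact.

**Definition 2.1.** The *Wardrop gap* of a flow is
$$\operatorname{Gap}(x)=\max_{y\in X}\langle c(x),x-y\rangle .$$
A flow with zero gap is an *equilibrium*.

The maximum is attained by moving every user to a cheapest route. The gap is therefore the least total payment that makes all users content to stay, and it is the routing counterpart of Subset Instability [JWW+21].

## 3 The Learning Problem

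In each round $t=1,\dots,T$:

1. The platform chooses a flow $x_t\in X$.
2. It observes $Y_t\in\mathbb R^d$. Conditional on the past and on $x_t$, the vector $Y_t$ has mean $c(x_t)$ and each coordinate has variance at most one.
3. It incurs $\operatorname{Gap}(x_t)$.

The regret is $R_T=\sum_{t\le T}\operatorname{Gap}(x_t)$. The noise may be heavy-tailed, depend on the flow, and be correlated across links. We measure regret only and make no claim about running time.

## 4 Measuring Distance from Equilibrium

For separable costs, equilibria minimize the potential $\sum_e\int_0^{x_e}c_e$, but the potential understates users' incentives. Take two parallel links with $c(x)=x$. At the flow $(\frac12+\eta,\frac12-\eta)$, the potential is $\eta^2$ above its minimum while the gap is at least $\eta$. We need a measure that controls the gap and behaves well when the game is perturbed.

### 4.1 Instability under frictions

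A *friction* is a convex Lipschitz function $\psi:\mathbb R^d\to\mathbb R$. For a cost vector $g$, the gain from moving from $x$ to $y$ is
$$\Gamma_\psi(g;x,y)=\langle g,x-y\rangle+\psi(x)-\psi(y).$$
Frictions exist only inside the algorithm. They do not change the users' costs or the regret.

**Definition 4.1.** The *instability* $I(x;g,\psi)$ is the least $v\ge0$ such that
$$\Gamma_\psi(g;x,y)\le v\|x-y\|\quad\text{for all }y\in X.$$
We write $I_\psi(x)=I(x;c(x),\psi)$ and $I(x)=I_0(x)$. A flow with $I_\psi(x)=0$ is a *$\psi$-equilibrium*.

As in matching markets, the best deviation is dual to the cheapest subsidy. Here a subsidy $s\in\mathbb R^d$ is attached to links, and negative entries are tolls.

**Proposition 4.2.** *$I(x;g,\psi)$ is the least value of $\|s\|_*$ for which $x$ minimizes $\langle g-s,\cdot\rangle+\psi$ over $X$.*

### 4.2 Properties of instability

**Proposition 4.3.**

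1. *We have $I(x)\le1$. In any assignment producing $x$, every route in use costs at most $2mI(x)$ more than the cheapest route of its population. Hence $\operatorname{Gap}(x)\le2mI(x)$.*
2. *For any $g,g',\psi,\psi'$,*
$$I(x;g,\psi)\le I(x;g',\psi')+\|g-g'\|_*+\operatorname{Lip}(\psi-\psi').$$
3. *A $\psi$-equilibrium exists. Every $\psi$-equilibrium $y$ satisfies $\Gamma_\psi(c(x);x,y)\ge0$ for all $x\in X$.*

The proofs are in Appendix A. Part 2 plays the role of the main lemma of [JWW+21]. An exact equilibrium of a surrogate is nearly stable as soon as the surrogate is accurate *at that flow*.

## 5 Regret Bounds

Let $\Lambda=\ln(2dLT/\delta)$. We prove a guarantee for instability, which is stronger than one for the gap.

**Theorem 5.1.** *For every $T$ and $\delta\in(0,1)$, there are numbers $b_1,\dots,b_T$, computable before play, with*
$$\sum_{t=1}^T b_t=O\big(d\Lambda^{7/2}\sqrt T\big),$$
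*such that the algorithm of Section 5.1 satisfies $I(x_t)\le b_t$ for all $t\le T$ with probability at least $1-\delta$. On this event, $R_T=O(md\Lambda^{7/2}\sqrt T)$.*

**Theorem 5.2.** *Let $d\ge4$ and $T\ge3d^{3/2}$. For every algorithm, there is an instance on $d$ parallel links, with $L=\max\{1,d^5/\sqrt T\}$, on which*
$$\mathbb E R_T\ge\tfrac1{16}\,d^{1/4}\sqrt T.$$

### 5.1 Algorithm

The procedure $\textsf{Stabilize}(\psi,v)$ seeks a flow with $I_\psi\le v$. It runs $M$ stages. Each stage makes $N$ cuts and then adds a little friction, which halves the radius of a region containing the equilibria. Set
$$M=\lceil2\log_2(225DLT^2)\rceil,\qquad N=\lceil3d\ln(450(M+1)T)\rceil,$$
$$Q=MN+1,\qquad\lambda=2Q,\qquad k=\lceil8\ln(dT/\delta)\rceil,\qquad A=5k\cdot75^2(M+1)^2 .$$

**Procedure $\textsf{Stabilize}(\psi,v)$**

1. If $v\ge1$, return a minimizer of $\psi$ over $X$.
2. Set $\varepsilon=v/(75(M+1))$, $\kappa=72\varepsilon$, $V=\lambda v$ and $r_s=2^{-s}D$. Let $\psi_0=\psi$, and choose any $z_0\in X$.
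3. For $s=0,\dots,M-1$:
   - Let $K_1=\{y\in X:\|y-z_s\|\le2r_s\}$.
   - For $i=1,\dots,N$:
     - Let $u_i$ be the centroid of $K_i$ within its affine hull.
     - Let $(x_i,g_i)=\textsf{Probe}(\psi_s,u_i)$.
     - Let $h_i=g_i+q_i$, where $q_i$ is a subgradient of $\psi_s$ at $u_i$.
     - Let $K_{i+1}=\{y\in K_i:\langle h_i,y-u_i\rangle\le0\}$.
   - Choose a probability vector $\alpha$ minimizing $\max_{y\in K_1}\sum_i\alpha_i\langle h_i,u_i-y\rangle$.
   - Set $z_{s+1}=\sum_i\alpha_ix_i$ and $\psi_{s+1}=\psi_s+\kappa\|\cdot-z_{s+1}\|$.
4. Let $(x,g)=\textsf{Probe}(\psi_M,z_M)$. Return a minimizer over $X$ of $\langle g,\cdot\rangle+\psi_M+\kappa\|\cdot-x\|$.

**Procedure $\textsf{Probe}(\phi,u)$**, using the caller's $\varepsilon$ and $V$

1. Let $x=\textsf{Stabilize}(\phi+2V\|\cdot-u\|,\,V)$.
2. Play $x$ for $k$ batches of $\lceil4/\varepsilon^2\rceil$ rounds.
3. Return $x$ and the coordinatewise median $g$ of the batch means.

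The platform runs $\textsf{Stabilize}(0,v_0)$ with $v_0=4Q\sqrt{A/T}$, and then plays the returned flow. It stops at round $T$, even if the procedure has not finished.

### 5.2 Main lemma

The cutting-plane method asks about $u_i$, but the platform plays $x_i$. The next lemma shows that this substitution is cheap and loses nothing that the method needs.

**Lemma 5.3.** *Let $\phi$ be a friction, $u\in X$ and $V>0$. Suppose $I_{\phi+2V\|\cdot-u\|}(x)\le V$. Then*

1. *$I(x)\le3V+\operatorname{Lip}(\phi)$, and*
2. *for every $y\in X$,*
$$\Gamma_\phi(c(x);x,y)\le\Gamma_\phi(c(x);u,y)-V\|x-u\|.$$

*Proof.* The first claim follows from Proposition 4.3(2). For the second, apply the hypothesis to the move from $x$ to $u$:
$$\Gamma_\phi(c(x);x,u)+2V\|x-u\|\le V\|x-u\|.$$
Now use the identity $\Gamma_\phi(g;x,y)=\Gamma_\phi(g;x,u)+\Gamma_\phi(g;u,y)$. ∎

For example, take $\phi=0$ and let $y$ be an equilibrium. The left side of part 2 is nonnegative, so $\langle c(x),u-y\rangle\ge0$. This cut is *exact*, although $x$ was found only to the coarse tolerance $V$. The coarse search thus adds no error to the fine one.

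### 5.3 Analysis of the recursion

Let $\mathcal E$ be the event that every probe completed by round $T$ satisfies $\|g-c(x)\|_*\le\varepsilon$. Call $\textsf{Stabilize}(\psi,v)$ *admissible* if $v\ge1/T$ and $\operatorname{Lip}(\psi)\le3v$.

**Lemma 5.4.** *We have $\Pr[\mathcal E]\ge1-\delta$. Every call made by the algorithm is admissible, and its frictions satisfy $\operatorname{Lip}(\psi_s)\le4v$. On $\mathcal E$, every completed call returns a flow with $I_\psi\le v$.*

The proof is in Appendix B.

*Proof of Theorem 5.1.* Work on $\mathcal E$, and consider a call with tolerance $v<1$. It makes $Q$ probes. After its recursive call, each probe plays one flow for at most $5k/\varepsilon^2=A/v^2$ rounds. By Lemmas 5.3 and 5.4, this flow has instability at most $3\lambda v+4v\le4\lambda v$.

Assign $b_t=4\lambda v$ to these rounds, and $b_t=v_0$ to the rounds after the outermost call returns. All loops have fixed lengths, so this assignment does not depend on the observations.

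At depth $j$ of the recursion there are at most $Q^j$ calls, each with tolerance $\lambda^jv_0$. Their rounds contribute at most
$$Q^{j+1}\cdot\frac{A}{\lambda^{2j}v_0^2}\cdot4\lambda^{j+1}v_0=\frac{8Q^2A}{v_0}\,2^{-j}.$$
Summing over $j$ gives
$$\sum_tb_t\le\frac{16Q^2A}{v_0}+v_0T=8Q\sqrt{AT}.$$
Finally, $Q=O(d\Lambda^2)$ and $A=O(\Lambda^3)$. The regret bound follows from Proposition 4.3(1). ∎

### 5.4 Lower bound

The instance for Theorem 5.2 hides $\Theta(d)$ bottlenecks, and only those that are nearly the most violated affect the costs. To get very close to equilibrium, the platform must encounter all of them. Its first encounter with each one is typically at a flow where that bottleneck acts alone, and such a flow has a large gap. Noise makes each encounter expensive. Appendix C gives the proof.

Taking $d=\lfloor(T/3)^{2/3}\rfloor$ gives regret $\Omega(T^{2/3})$, with $d$ and $L$ polynomial in $T$. For $T\ge d^{10}$, the theorem holds with $L=1$, so the factor $d^{1/4}$ does not rely on steep costs.

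## 6 Extensions

### 6.1 A guarantee for every round

Coarse rounds can have large instability, but they are rare and their positions are fixed. A random delay spreads them out.

**Theorem 6.1.** *There is an algorithm that does not know the horizon and satisfies, for every $t$,*
$$\mathbb E\,I(x_t)=O\big(d\ln^{7/2}(2dLt)/\sqrt t\big).$$

*Proof.* Play any flow in round 1. For $n=2,4,8,\dots$, let epoch $n$ consist of rounds $n,\dots,2n-1$. Draw $U$ uniformly from $\{0,\dots,n/2-1\}$. Starting at round $n+U$, run a fresh copy of the algorithm with horizon $n/2$ and $\delta=1/n$. Let $B_n$ be the sum of its budgets $b_j$.

In the other rounds of the epoch, replay the flow that the previous copy played in its round of smallest budget. That budget is at most $4B_{n/2}/n$. In the first epoch, use any flow.

Fix a round $t$ in an epoch $n\ge4$. Each round of the current copy falls at time $t$ with probability at most $2/n$. The two copies fail with total probability at most $3/n$, and $I\le1$ always. Hence
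$$\mathbb E\,I(x_t)\le(2B_n+4B_{n/2}+3)/n,$$
and Theorem 5.1 gives the claim. ∎

### 6.2 Paying for compliance

The budgets in Theorem 5.1 can be announced before play. Suppose the platform pays $2mb_t$ per unit of traffic to users who follow its recommendation in round $t$. By Proposition 4.3(1), with probability $1-\delta$ no user in any round gains by switching routes. The total payment is $\widetilde O(md\sqrt T)$.

### 6.3 Observing only the links in use

Suppose only links with positive load are observed. Discard links that lie on no route, and let $x^\circ\in X$ load all the others. In each probe, play $(1-\eta)x+\eta x^\circ$ in place of $x$, where $\eta=1/(150(M+1)LDT)$.

This changes the costs by at most $\varepsilon/2$, so quadrupling the batch size restores accuracy $\varepsilon$ for $c(x)$. The gap is $(1+LD)$-Lipschitz, so the perturbations add $O(m)$ to the regret. The bound on $R_T$ therefore persists.

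### 6.4 Monotone games

Consider players with compact convex action sets and losses that are convex in their own actions. Let $X\subseteq\mathbb R^d$ be the set of action profiles, and let $c(x)$ stack the players' gradients.

Use the Euclidean norm. Assume that $X$ has diameter at most $D\ge1$, and that $c$ is monotone, $L$-Lipschitz and bounded by one. Assume also that the observations are conditionally unbiased, with conditional mean squared error at most one. Then $I$ is the tangent residual of [COZ22], and the players' best-response gains sum to at most $D\,I(x)$.

**Theorem 6.2.** *In this setting, the bounds on $I$ in Theorems 5.1 and 6.1 hold with $DL$ in place of $L$.*

*Proof.* Apart from the estimator, the analysis uses only that $\|\cdot\|$ and $\|\cdot\|_*$ are dual norms and that $X$ is compact and convex. Use batches of $\lceil36/\varepsilon^2\rceil$ rounds. Each batch mean is within $\varepsilon/3$ of $c(x)$ with conditional probability at least $3/4$. With probability at least $1-e^{-k/8}$, more than half of them are.

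As in [NY83], return a batch mean that lies within $2\varepsilon/3$ of more than half of the batch means, or any batch mean if there is none. On the event above, one exists and has error at most $\varepsilon$. This changes $A$ by a constant factor. ∎

## 7 How much does congestion add to the cost of learning?

Unknown congestion does not change the exponent of $T$, but it can cost a polynomial factor in the size of the network. We have not determined that factor. Our lower bound uses interacting links and heavy-tailed noise, so a better dependence may be possible for separable costs or bounded noise.

A second question concerns implementation. Our algorithm computes exact centroids and coordinates all users. Can uncoupled dynamics reach the rate $t^{-1/2}$ with polynomial dependence on the dimension?

## A Proofs for Section 4

*Proof of Proposition 4.2.* The inequality $I(x;g,\psi)\le v$ is equivalent to
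$$\max_{y\in X}\ \min_{\|s\|_*\le v}\Gamma_\psi(g-s;x,y)\le0.$$
The expression is continuous, concave in $y$ and affine in $s$, and both domains are compact and convex. By the minimax theorem, the inequality holds exactly when some $s$ with $\|s\|_*\le v$ satisfies $\Gamma_\psi(g-s;x,y)\le0$ for all $y\in X$. ∎

*Proof of Proposition 4.3.*

(1) The bound $I\le1$ follows from $\|c(x)\|_*\le1$. Move a small mass $\eta$ from a route in use to another route of the same population. The resulting flow $y$ has $\|x-y\|\le2m\eta$, and $\langle c(x),x-y\rangle$ is $\eta$ times the difference in route costs. That difference is therefore at most $2mI(x)$. Averaging over users bounds the gap.

(2) The two gains differ by at most $\big(\|g-g'\|_*+\operatorname{Lip}(\psi-\psi')\big)\|x-y\|$.

(3) The correspondence $x\mapsto\arg\min_{y\in X}\{\langle c(x),y\rangle+\psi(y)\}$ has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point, which is a $\psi$-equilibrium. For any $\psi$-equilibrium $y$, monotonicity gives
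$$\Gamma_\psi(c(x);x,y)\ge\Gamma_\psi(c(y);x,y)=-\Gamma_\psi(c(y);y,x)\ge0.\qquad∎$$

## B Proof of Lemma 5.4

### B.1 A certificate from cutting planes

We use Grünbaum's theorem [Grü60]: a halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume.

**Lemma B.1.** *Let $K_1\subseteq\mathbb R^d$ be nonempty, compact and convex. Let $u_i$ and $K_i$ be generated as in the algorithm from any vectors with $\|h_i\|_*\le H$. If $0<\theta<1$ and $N\ge3d\ln(1/\theta)$, then*
$$\min_\alpha\max_{y\in K_1}\sum_i\alpha_i\langle h_i,u_i-y\rangle\le\theta H\operatorname{diam}(K_1).$$

*Proof.* Otherwise, the minimax theorem gives $y\in K_1$ with $\langle h_i,u_i-y\rangle>\theta H\operatorname{diam}(K_1)$ for every $i$. In particular, no $\langle h_i,\cdot\rangle$ is constant on $K_1$.

Every point of $(1-\theta)y+\theta K_1$ survives all $N$ cuts. Within the affine hull of $K_1$, this set has at least a $\theta^d$ fraction of the volume of $K_1$. By Grünbaum's theorem, the surviving fraction is at most $(1-1/e)^N<\theta^d$, a contradiction. ∎

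### B.2 Estimation and admissibility

Fix a probe and a link. By Chebyshev's inequality, each batch mean has error above $\varepsilon$ with conditional probability at most $1/4$. By the Azuma–Hoeffding inequality, at least half of them do so with probability at most $e^{-k/8}$. There are $d$ links and at most $T$ completed probes, so $\Pr[\mathcal E]\ge1-\delta$.

The outermost call is admissible. In an admissible call,
$$\operatorname{Lip}(\psi_s)\le3v+M\kappa\le4v.$$
The friction passed to a recursive call therefore has Lipschitz constant at most $4v+2V\le3V$, since $\lambda\ge4$. Hence every call is admissible.

We prove correctness on $\mathcal E$ by induction from the deepest calls upward. If $v\ge1$, the returned flow $x$ has $I(x;0,\psi)=0$, so $I_\psi(x)\le1\le v$ by Proposition 4.3(2). Now let $v<1$ and assume that the recursive calls are correct. Lemma 5.3 then applies to every probe.

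### B.3 Each stage halves the radius

We claim that every $\psi_s$-equilibrium lies within $r_s$ of $z_s$. This holds for $s=0$. Assume it for $s$, write $r=r_s$, and fix a $\psi_s$-equilibrium $y_s$. Define the concave function
$$\Phi(y)=\sum_i\alpha_i\,\Gamma_{\psi_s}(c(x_i);x_i,y).$$

**Step 1: Bounding $\Phi$ on $K_1$.** We have $\|h_i\|_*\le1+\varepsilon+4v\le6$ and $\operatorname{diam}(K_1)\le4r$. Since $v\ge1/T$, Lemma B.1 applies with $\theta=\varepsilon/6$. It gives
$$\sum_i\alpha_i\langle h_i,u_i-y\rangle\le4\varepsilon r\qquad(y\in K_1).$$
For $y\in K_1$, the subgradient inequality and the accuracy of $g_i$ give
$$\Gamma_{\psi_s}(c(x_i);u_i,y)\le\langle h_i,u_i-y\rangle+4\varepsilon r.$$
Combining these with Lemma 5.3(2),
$$\Phi(y)\le8\varepsilon r-V\sum_i\alpha_i\|x_i-u_i\|\qquad(y\in K_1).\tag{1}$$

**Step 2: Locating the new center.** We have $y_s\in K_1$, and $\Phi(y_s)\ge0$ by Proposition 4.3(3). So (1) gives $\sum_i\alpha_i\|x_i-u_i\|\le8\varepsilon r/V\le r$. Therefore
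$$\|z_{s+1}-y_s\|\le\sum_i\alpha_i\big(\|x_i-u_i\|+\|u_i-z_s\|\big)+\|z_s-y_s\|\le4r.\tag{2}$$

**Step 3: Bounding $\Phi$ on $X$.** Let $y\in X$. If $\|y-y_s\|\le r$, then $y\in K_1$ and $\Phi(y)\le8\varepsilon r$.

Otherwise, put $\beta=r/\|y-y_s\|$. The point $y_s+\beta(y-y_s)$ lies in $K_1$. Concavity, (1) and $\Phi(y_s)\ge0$ give $\beta\Phi(y)\le8\varepsilon r$.

In both cases, (2) yields
$$\Phi(y)\le8\varepsilon\max\{r,\|y-y_s\|\}\le32\varepsilon r+8\varepsilon\|y-z_{s+1}\|.\tag{3}$$

**Step 4: Locating the new equilibria.** Let $y$ be a $\psi_{s+1}$-equilibrium. Then
$$\kappa\|y-z_{s+1}\|\le\Gamma_{\psi_s}(c(y);z_{s+1},y)\le\Phi(y).$$
The first inequality is the equilibrium condition for the move from $y$ to $z_{s+1}$. The second uses convexity of $\psi_s$ and monotonicity of $c$. With $\kappa=72\varepsilon$, inequality (3) gives $\|y-z_{s+1}\|\le r/2$. This proves the claim.

### B.4 The returned flow is nearly stable

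Let $y$ be a $\psi_M$-equilibrium, and write $r=r_M$. Since $M\ge6$, we have $2^{M/2}\ge M+1$. Also $2^{M/2}\ge225DLT^2$. As $v\ge1/T$,
$$r\le\frac1{225(M+1)LT^2}\le\frac{\varepsilon v}{3L}.$$

Let $(x,g)$ be the last probe. Lemma 5.3(2) and Proposition 4.3(3) give
$$V\|x-z_M\|\le\Gamma_{\psi_M}(c(x);z_M,y)\le(1+4v)r.$$
Since $V\ge4v$ and $v<1$, it follows that
$$\rho:=\|x-y\|\le3r/v\le\varepsilon/L.$$
In particular, $\|g-c(y)\|_*\le2\varepsilon$.

Let $x^+$ be the returned flow. Compare its objective value with that of $y$, and use $\Gamma_{\psi_M}(c(y);y,x^+)\le0$:
$$\kappa\|x^+-x\|\le\kappa\rho+\Gamma_{\psi_M}(g;y,x^+)\le\kappa\rho+2\varepsilon\big(\rho+\|x^+-x\|\big).$$
Thus $\|x^+-x\|\le2\rho$, and so $\|c(x^+)-g\|_*\le3\varepsilon$.

By construction, $I(x^+;g,\psi_M+\kappa\|\cdot-x\|)=0$. Proposition 4.3(2) now gives
$$I_\psi(x^+)\le3\varepsilon+(M+1)\kappa\le75(M+1)\varepsilon=v.\qquad∎$$

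## C Proof of Theorem 5.2

**Step 1: Constructing the instance.** Here $X$ is the probability simplex. Let $n$ be the largest power of two with $n\le d/2$, so that $n\ge2$ and $n>d/4$. Set
$$q=\lceil n^{3/2}\rceil,\qquad p=q/T,\qquad G=\sqrt p,\qquad\tau=\frac1{8n^{3/2}q}.$$
Then $q\le2n^{3/2}$ and $G\le1/2$.

Let $H$ be an $n\times n$ Hadamard matrix, and let $W=[H,\,-H,\,0]$ be padded to $d$ columns. Draw $z$ uniformly from $[-\frac1{2\sqrt n},\frac1{2\sqrt n}]^n$.

For $u\in\mathbb R^n$, let $w(u)$ be the Euclidean projection of $u/\tau$ onto the unit $\ell_1$ ball. Explicitly,
$$w_i(u)=\operatorname{sign}(u_i)\,\frac{(|u_i|-\theta(u))_+}{\tau},\qquad\theta(u)=\min\Big\{\theta\ge0:\sum_j(|u_j|-\theta)_+\le\tau\Big\}.$$
Define
$$c(x)=\tfrac12\mathbf 1+G\,W^\top w(Wx-z).$$

These costs lie in $[0,1]^d$. They are monotone because Euclidean projection is monotone. Projection is also nonexpansive, so the Lipschitz constant of $c$ is at most
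$$Gn/\tau\le16Gn^4\le Gd^4\le d^5/\sqrt T.$$

The feedback is
$$Y_t=\tfrac12\mathbf 1+\frac{B_t}{p}\big(c(x_t)-\tfrac12\mathbf 1\big),$$
where the $B_t$ are independent Bernoulli$(p)$ variables. It is unbiased, and each coordinate has variance at most $G^2/p=1$.

**Step 2: Bounding the gap.** Write $u=Wx-z$ and $w=w(u)$. The smallest entry of $W^\top w$ is $-\|H^\top w\|_\infty$, and $\|H^\top w\|_\infty\ge\|w\|_2$. Also $\langle w,u\rangle\ge0$ and $\|z\|_2\le1/2$. Hence
$$\operatorname{Gap}(x)=G\big(\langle w,u\rangle+\langle w,z\rangle+\|H^\top w\|_\infty\big)\ge\tfrac G2\|w\|_2.\tag{4}$$

Let $\mu_i=\max_{j\ne i}|u_j|$. Call coordinate $i$ *hidden* if $|u_i|<\mu_i-\tau$, *exposed* if $|u_i|>\mu_i+\tau$, and *borderline* otherwise. The formula for $w$ gives three facts.

- If $i$ is hidden, replacing $u_i$ by zero does not change $w$. Indeed, the threshold of the modified vector is at least $\mu_i-\tau>|u_i|$.
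- If $i$ is exposed, then $w=\pm e_i$.
- If $\|w\|_1<1$, then $\|u\|_1<\tau$, so no coordinate is hidden.

**Step 3: A bound for exact observations.** Consider a deterministic learner that makes $q$ adaptive queries and observes $c$ exactly. We show that its expected total gap is at least $nG/4$.

Let $t_i$ be the first query at which $i$ is not hidden. Call $i$ *bad* if $t_i$ exists and $i$ is borderline at that query.

Fix all coordinates of $z$ except $z_i$, and simulate the learner with $u_i$ replaced by zero in every answer. The simulated queries, and their values of $\mu_i$, do not depend on $z_i$. By the first fact, the real queries agree with them up to and including $t_i$.

Each simulated query makes $i$ borderline for a set of values of $z_i$ of length at most $4\tau$. The density of $z_i$ is $\sqrt n$. So the probability that some coordinate is bad is at most
$$n\cdot q\cdot4\tau\sqrt n=\tfrac12 .$$

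Suppose that no coordinate is bad. There are two cases.

- If every query has $\|w\|_1=1$, then (4) gives total gap at least $qG/(2\sqrt n)\ge nG/2$.
- Otherwise, the third fact shows that every $t_i$ exists. Coordinate $i$ is exposed at $t_i$, so these $n$ queries are distinct. By (4), each has gap at least $G/2$.

The total gap is thus at least $nG/2$ with probability at least $1/2$, as required.

**Step 4: Returning to noisy observations.** Since $B_t$ is independent of $(x_t,z)$,
$$\mathbb ER_T=\frac1p\,\mathbb E\sum_tB_t\operatorname{Gap}(x_t).$$
Condition on all the $B_t$ and on the algorithm's random choices. Rounds with $B_t=0$ reveal nothing about $z$, so the rounds with $B_t=1$ define a deterministic learner as in Step 3.

Their number is binomial with integer mean $q$, which is therefore also a median. So there are at least $q$ of them with probability at least $1/2$. Consequently,
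$$\mathbb ER_T\ge\frac{nG}{8p}=\frac{n\sqrt T}{8\sqrt q}\ge\frac{n^{1/4}\sqrt T}{8\sqrt2}\ge\frac{d^{1/4}\sqrt T}{16}.$$
This bound holds on average over $z$, and hence for some fixed $z$. ∎
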